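# The worst case of long range search in exponential families is a tower of exponentials

Claude

*Autonomous unpublished manuscript*

**Abstract:** Okabayashi and Geyer showed that the maximum likelihood estimate (MLE) of a finite exponential family, when it exists, can be found by a line search that replaces the Wolfe conditions with one condition on the gradient. We study how many iterations this search can take with exact gradients. Let the family have dimension at most $d$, let its statistic stay within distance one of the observed value, and let the search start within distance $R$ of the MLE. For $R$ above an absolute constant, we construct families in which steepest ascent with exact line search needs a tower of exponentials of height $\lfloor d/6\rfloor-1$ iterations to come within one unit of the maximum log likelihood. We also prove that a tower of height $d-1$ always suffices. If search directions may deviate from the gradient by a fixed positive angle, the latter height is exact for each fixed $d\ge2$ as $R\to\infty$. Under the same assumptions the Wolfe conditions give a bound polynomial in $R$ and free of $d$. The hard families are extremely ill conditioned, and our bounds concern $d$ and $R$ rather than the size of the model's description.

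**Keywords and phrases:** Exponential families, exact line search, curvature condition, steepest ascent, iteration complexity, log-sum-exp.

**Contents:** 1. Introduction; 2. Background exponential family theory; 3. Worst case of long range search; 4. Refinements of the search; 5. Examples; 6. Discussion; Appendix A: Proofs; References.

## 1. Introduction

In exponential family models for lattices and networks, the log likelihood $\ell$ contains a normalizing constant that is usually out of reach. Its gradient is an observed statistic minus an expected one and is much more accessible. This makes it attractive to maximize $\ell$ without ever evaluating it.

Okabayashi and Geyer [9] do so with updates
$$\eta_{k+1}=\eta_k+\alpha_kp_k, \tag{1}$$
in which the nonzero direction $p_k$ obeys the *angle condition*
$$\nabla\ell(\eta_k)^Tp_k\ge\delta\,\|\nabla\ell(\eta_k)\|\,\|p_k\| \tag{2}$$
and the step size obeys the *curvature condition*
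$$0\le\nabla\ell(\eta_{k+1})^Tp_k\le c\,\nabla\ell(\eta_k)^Tp_k. \tag{3}$$
The constants $0<\delta\le1$ and $0<c<1$ are fixed. Steepest ascent is the case $\delta=1$, and *exact line search* is equality on the left of (3). They prove that in a minimal family on a finite sample space the iterates converge from any starting point to the MLE $\hat\eta$, if it exists. They recommend the method for "long range" use, that is, for starting points far from $\hat\eta$, but give no iteration bound.

We ask how much work a given range can cost. The answer separates (3) sharply from the conditions it replaces.

### 1.1. Iteration bounds for line search methods

The classical Wolfe conditions [8] are
$$\ell(\eta_{k+1})\ge\ell(\eta_k)+c_1\alpha_k\nabla\ell(\eta_k)^Tp_k,\qquad \nabla\ell(\eta_{k+1})^Tp_k\le c_2\nabla\ell(\eta_k)^Tp_k, \tag{4}$$
with $0<c_1<c_2<1$. The first inequality makes a long step pay for its length with a proportionate gain. Condition (3) guarantees a gain too, but it permits a step to continue for a great distance over almost level ground.

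For a concave function with Lipschitz gradient, steepest ascent with a suitable constant step reaches accuracy $\epsilon$ in $O(R^2/\epsilon)$ iterations, where $R$ is the initial distance to a maximizer [7]. Mukherjee, Rudin and Schapire [6] prove a bound polynomial in the initial distance and $1/\epsilon$ for AdaBoost, whose objective is a sum of exponentials. For real-valued features their steps follow an explicit formula and are not exact line searches. The usual analyses of exact searches assume more: strong concavity, as in the sharp result of de Klerk, Glineur and Taylor [4], or a bound on the entire initial level set, as in [2].

On the negative side, Gonzaga [5] and Bolte and Pauwels [3] construct convex functions on which the iterates of steepest descent with exact line search fail to converge. In these examples the iterates are bounded and the function values still approach the optimum. We borrow their general strategy of choosing a path first and fitting a function to it afterwards. Their functions are not log likelihoods with an MLE, for which [9] rules out nonconvergence. General interpolation theorems for convex functions [3, 10] do not produce log likelihoods either, so we need an interpolation argument of our own.

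### 1.2. Overview of results

Write $\exp_0(t)=t$ and $\exp_{h+1}(t)=e^{\exp_h(t)}$. We normalize the statistic to lie within distance one of its observed value, and count the iterations needed to come within one unit of the maximum log likelihood. For large $R$ we prove the following.

1. Steepest ascent with exact line search can need $\exp_{\lfloor d/6\rfloor-1}(R^{1/8}/80)$ iterations when $d\ge6$. Here $R$ may be an absolute constant.
2. For fixed $d\ge2$, $c$ and $\delta$, every search obeying (1)–(3) needs at most $\exp_{d-1}(O(R))$ iterations.
3. For fixed $d\ge2$ and $\delta<1$, some such search needs $\exp_{d-1}(\Omega(R))$ iterations.

Thus the convergence theorem of [9] has a quantitative version that is uniform over normalized families, and every such version grows like a tower. We know of no earlier result giving either conclusion.

## 2. Background exponential family theory

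Let $\mathcal Y$ be a finite set with positive weights $\nu$ and a statistic $g$. The log likelihood for an observation $y\in\mathcal Y$ is
$$\ell(\eta)=\langle g(y),\eta\rangle-\log\sum_{y'\in\mathcal Y}\nu(y')e^{\langle g(y'),\eta\rangle}.$$
The family is *minimal* if the values of $g$ lie in no hyperplane, and then $\ell$ is strictly concave [1]. We call a family together with its observation *normalized* if it is minimal, the MLE exists, and
$$\|g(y')-g(y)\|\le1\qquad\text{for all }y'\in\mathcal Y.$$
All norms are Euclidean. The bound only fixes the units in which distance between parameters is measured.

Let $X=g(Y)-g(y)$, where $Y$ has the fitted distribution. Then $\mathrm EX=0$, and the *deficit* at $\hat\eta+x$ is
$$f(x)=\ell(\hat\eta)-\ell(\hat\eta+x)=\log\mathrm E\,e^{\langle X,x\rangle}. \tag{5}$$
The gradient and Hessian of $f$ are the mean and variance of $X$ under exponential tilting. Hence, in a normalized family,
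$$\|\nabla f(x)\|\le1,\qquad 0\preceq\nabla^2f(x)\preceq I,\qquad 0\le f(x)\le\langle\nabla f(x),x\rangle. \tag{6}$$

A *run* is a sequence satisfying (1)–(3), stopped if it reaches $\hat\eta$. Deficits decrease along a run. We let $N(\epsilon)$ be the number of its iterates with deficit greater than $\epsilon$.

The following lemma lets us build examples directly in the form (5).

**Lemma 2.1.** *Let $X$ be a finitely supported random vector in $\mathbb R^d$ with mean zero and $\|X\|\le\Lambda$, where $\Lambda\ge1$. Let $f(x)=\log\mathrm Ee^{\langle X,x\rangle}$. Suppose that, for $0\le k<N$, points $x_k$ and nonzero steps $D_k=x_{k+1}-x_k$ satisfy*
$$f(x_k)>1+\log2,\qquad -\langle\nabla f(x_k),D_k\rangle\ge\delta\|\nabla f(x_k)\|\|D_k\|,\qquad\langle\nabla f(x_{k+1}),D_k\rangle=0.$$
*Then some normalized family of dimension at most $d$ has a run with exact line searches such that $\|\eta_0-\hat\eta\|\le\Lambda\|x_0\|$, $N(1)\ge N$, and $\|\nabla\ell(\eta_k)\|\le\|\nabla f(x_k)\|$ for $k<N$. Its sample space has at most one more point than the support of $X$.*

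## 3. Worst case of long range search

There are three main results. The first concerns a method with no free choices, whose run is determined by its starting point and satisfies (2) and (3) for every $\delta$ and $c$. All proofs are in Appendix A.

**Theorem 3.1** (Lower bound for steepest ascent). *There is an absolute constant $R_0$ with the following property. For all $d\ge6$ and $R\ge R_0$ there are a normalized family of dimension at most $d$ and a point $\eta_0$ with $\|\eta_0-\hat\eta\|\le R$ for which steepest ascent with exact line search has*
$$N(1)\ge\exp_{\lfloor d/6\rfloor-1}\big(R^{1/8}/80\big). \tag{7}$$
*Moreover, at some iterate with deficit greater than one, the norm of the gradient is at most the reciprocal of the right side of (7).*

By (6) and [7], steepest ascent with the constant step $\alpha_k=1$ has $N(1)=O(R^2)$ on the same families. At $R=R_0$, therefore, maximizing along each line turns a bounded number of iterations into a tower.

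One might now suspect that there is no bound at all in terms of $d$ and $R$. There is one, and it requires nothing about the weights, the size of the sample space, or the conditioning of the Fisher information.

**Theorem 3.2** (Uniform upper bound). *Let $d\ge2$, $R\ge1$ and $0<\epsilon\le1$, and put*
$$\kappa=\frac{(1-c)\delta^2}{2},\qquad Q=\frac{8R}{\kappa\epsilon}.$$
*In a normalized family of dimension at most $d$, every run with $\|\eta_0-\hat\eta\|\le R$ satisfies*
$$N(\epsilon)\le\exp_{d-1}\big(36R/\delta+18\log Q\big).$$

For the class of directions admitted in [9], no exponential can be removed.

**Theorem 3.3** (Exact height). *Let $d\ge2$ and $0<\delta<1$, and put $\sigma=\min\{1,\sqrt{\delta^{-2}-1}\}$. For all $R\ge R_1(d,\delta)$ there is a normalized family of dimension at most $d$, on at most $2^d+1$ sample points, having a run with exact line searches such that $\|\eta_0-\hat\eta\|\le R$ and*
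$$N(1)\ge\exp_{d-1}\Big(\frac{\sigma R}{8\sqrt d}\Big).$$

For fixed $d\ge2$, $c$ and $\delta<1$, the worst value of $N(1)$ is consequently $\exp_{d-1}(\Theta(R))$ as $R\to\infty$.

## 4. Refinements of the search

### 4.1. Step size

The tower is caused by the zero on the left of (3), and it can be avoided without evaluating $\ell$. Fix $0<c_0<c$ and require
$$c_0\nabla\ell(\eta_k)^Tp_k\le\nabla\ell(\eta_{k+1})^Tp_k\le c\,\nabla\ell(\eta_k)^Tp_k. \tag{8}$$
Such a step exists by the intermediate value theorem. The next bound is included for comparison. Its proof is the distance argument of [6, Section 3.1], adapted to these step rules.

**Proposition 4.1.** *In the setting of Theorem 3.2, a run obeying (8) satisfies*
$$N(\epsilon)\le\frac R\kappa\Big(\frac R\epsilon\Big)^{2+2/(c_0\delta)}.$$
*The same bound holds for sequences obeying (1), (2) and (4), with $c_0$ replaced by $c_1$ and $\kappa$ by $c_1(1-c_2)\delta^2$.*

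### 4.2. Stopping rule

The algorithm of [9] stops when the gradient norm falls below a tolerance. This does not avoid the difficulty. In the family of Theorem 3.1, any tolerance larger than the reciprocal of the tower in (7) stops the search while the deficit still exceeds one.

## 5. Examples

Both examples repeat one operation. A search that is polynomially far from the MLE in some coordinates is made to travel exponentially far in others, while much of its deficit survives. The first example uses the freedom in (2) to do this in three steps. The second does it along gradients.

### 5.1. Example: Independent Bernoulli trials

Let $X$ have components $\tau_i-B_i$, where $B_1,\dots,B_d$ are independent Bernoulli variables with success probabilities $\tau_i$. Then
$$f(z)=\sum_{i=1}^d\phi_{\tau_i}(z_i),\qquad\phi_\tau(z)=\tau z+\log(1-\tau+\tau e^{-z}). \tag{9}$$
For small $\tau$, the function $\phi_\tau$ has a gentle slope $\tau$ on the right and rises steeply near $z=\log\tau$ on the left.

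Suppose $z_i=4T$ and all other coordinates vanish. In coordinates $(i,i+1)$ we take the steps
$$(4T,0)\ \to\ (3T,-\sigma T)\ \to\ (T,L)\ \to\ (0,L). \tag{10}$$
The first ends against the steep side of coordinate $i+1$, for which $\tau_{i+1}\le e^{-\sigma T}$. The second rebounds up the gentle side, and $L$ is exponential in $T$. The third returns coordinate $i$ to its optimum. Repeating this for $i=1,\dots,d-1$ leads to Theorem 3.3.

### 5.2. Example: A family with a prescribed steepest ascent path

We begin with a planar path that moves outward exponentially fast, although each of its steps after the first points toward all its other vertices.

**Lemma 5.1.** *There are points $w_0=0,w_1,w_2,\ldots$ in $\mathbb R^2$ such that, for all $j\ge1$:*

(a) $16(5/3)^{j-1}\le\|w_j\|\le20\cdot3^{j-1}$ *and* $\|w_j\|\le\frac34\|w_{j+1}\|$;

(b) $\langle w_j,w_l\rangle\ge1$ *for all* $l\ge1$;

(c) $\langle w_{j+1}-w_j,\,w_l-w_j\rangle\ge\|w_{j+1}-w_j\|/12$ *for all* $l\ge0$, $l\ne j$.

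We chain $m$ pieces of this path together, one for each *level*. Let $n_1$ be an integer and set
$$n_{i+1}=\lceil e^{n_i/20}\rceil,\qquad r_i=n_i^8,\qquad\theta_i=n_i^{-2},\qquad\mu_i=n_i^{-4},\qquad\omega_i=w_{n_i}/\|w_{n_i}\|.$$
Throughout, $n_1$ exceeds a sufficiently large absolute constant, independent of $m$. Numerical inequalities involving the $n_i$ are asserted under this convention. In particular, since $\log(5/3)>8/20$, Lemma 5.1(a) and the recursion give
$$r_{i+1}\le\tfrac14\|w_{n_i}\|,\qquad 4r_i\|w_{n_i}\|\le e^{2n_i}\le r_{i+2},\qquad n_{i+1}^4\le e^{n_i}. \tag{11}$$
Put $H_1=3$ and $H_{i+1}=H_i-(n_i+2)\theta_i$. All $H_i$ lie in $[2,3]$.

Give $\mathbb R^{3m}$ coordinates $z_i\in\mathbb R$ and $v_i\in\mathbb R^2$ for $1\le i\le m$. Level $i$ consists of points $u(i,j)$, $0\le j\le n_i$, defined as follows. Coordinates not mentioned are zero.

- Always $v_i=r_iw_j$.
- If $i\ge2$ and $j\ge1$, then $v_{i-1}=r_i\omega_{i-1}$.
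- If $j<n_i$ or $i=m$, then $z_i=r_i(H_i-j\theta_i)$.
- If $j=n_i$ and $i<m$, then $z_i=r_i\theta_i$ and $z_{i+1}=r_{i+1}(H_{i+1}+\theta_i)$.

List these points in lexicographic order as $u_0,\dots,u_{K-1}$, and put $u_K=0$. The *height* $\sum_qz_q/r_q$ of $u(i,j)$ is $H_i-j\theta_i\in[2,3]$. It falls by at least $\theta_i$ on every step that leaves a point of level $i$.

Exact steepest ascent has orthogonal consecutive steps. We arrange this by advancing two copies of the path in turn. In $\mathbb R^{6m}$ let
$$x_{2k}=(u_k,u_k),\qquad x_{2k+1}=(u_{k+1},u_k)\quad(0\le k<K),\qquad x_{2K}=0.$$
The indices $2k$ and $2k+1$ are given the level of $u_k$. Let $p_s$ be the unit vector in the direction of $x_{s+1}-x_s$. Consecutive $p_s$ are orthogonal.

Define linear functions $\psi_q(x)=(z_q+z_q')/r_q$, where the prime refers to the second copy. For $s<2K$ put
$$S_s=\{q:\psi_q(x_s)\ne0\},\qquad M_s=\sum_{q\in S_s}\mu_q,\qquad\Psi_s=\sum_{q\in S_s}\psi_q,\qquad a_s=-p_s-\frac{\nabla\Psi_s}{M_s}.$$
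If $s$ has level $i$, then $S_s$ is $\{i\}$ or $\{i,i+1\}$, and
$$\mu_i\le M_s\le2\mu_i,\qquad\|a_s\|\le1.1,\qquad\psi_q(x_s)\ge\theta_q\quad(q\in S_s). \tag{12}$$

**Lemma 5.2.** *If $s$ has level $i$, then $\langle a_s,x_t-x_s\rangle\le-n_i^2/2$ for all $t\ne s$ with $0\le t\le2K$.*

A sample point with statistic near $a_s$ can therefore be given appreciable probability at $x_s$ and very little at any other point of the path. We use one such sample point to steer each step. The errors need care, because a probability that is negligible at one level is enormous compared with the gradients two levels later. A fixed point argument removes all the errors simultaneously.

**Lemma 5.3.** *There are a finitely supported random vector $X$ in $\mathbb R^{6m}$, with mean zero and $\|X\|\le2$, and a constant $Z\ge1$ such that $f(x)=\log\mathrm Ee^{\langle X,x\rangle}$ satisfies*
$$\nabla f(x_s)=-\frac{M_s}{Z}\,p_s,\qquad f(x_s)\ge1.8\qquad(0\le s<2K).$$

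The path starts at distance $3\sqrt2\,n_1^8$ from the minimizer and has more than $n_m$ steps. This yields Theorem 3.1.

## 6. Discussion

The curvature condition of [9] and the Wolfe conditions both guarantee convergence to the MLE. Measured by dimension and range, however, their worst cases are a tower and a polynomial. Condition (8) recovers the polynomial bound while still using only gradients.

These are worst case results, and they do not predict behavior on a typical data set. Step 1 of the proof of Theorem 3.2 shows that $N(\epsilon)\le(Q/\lambda)^3$, where $\lambda$ is the least eigenvalue of the Fisher information at the MLE. Hard families must therefore be extremely ill conditioned. Ours have extremely small weights, and the one in Section 5.2 has about as many sample points as the run has steps. We claim no superpolynomial bound in the length of an explicit description of that family.

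Two questions remain open. For steepest ascent we have placed the height of the tower between $\lfloor d/6\rfloor-1$ and $d-1$ without determining it. Also, the directions in Theorem 3.3 are chosen adversarially, and neither lower bound covers the particular Polak–Ribière rule suggested in [9].

## Appendix A: Proofs

**Proof of Lemma 2.1.** Mix the law of $X$ equally with a point mass at zero. This replaces $f$ by $\tilde f=\log((1+e^f)/2)\ge f-\log2$ and multiplies each gradient by a number in $(0,1)$.

Project the $x_k$ onto the linear span of the support. Values of $\tilde f$, gradients, and inner products of gradients with steps are unchanged. Step lengths do not increase, so the angle condition persists.

On this span take the family whose sample space and weights are those of the mixture, with $g(y')=y'/\Lambda$ and $y=0$. It is normalized, its MLE is zero, and the projected points multiplied by $\Lambda$ begin the required run. □

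**Proof of Theorem 3.2.** Write $x_k=\eta_k-\hat\eta$ and $N=N(\epsilon)$, and scale each $p_k$ to unit length. By (3) and convexity, $f$ is nonincreasing along every step. In particular $f(x_k)\le f(x_0)\le R$.

Put $b=-\langle\nabla f(x_k),p_k\rangle$. By (3) and (6), the step has length at least $(1-c)b$. Over that initial length $f$ falls by at least $(1-c)b^2-(1-c)^2b^2/2\ge(1-c)b^2/2$. So (2) gives
$$f(x_k)-f(x_{k+1})\ge\kappa\|\nabla f(x_k)\|^2. \tag{13}$$
Up to its constant, this is the sufficient increase inequality of [9].

Let the family have dimension $d'\le d$. Let $1\ge\lambda_1\ge\dots\ge\lambda_{d'}>0$ be the eigenvalues of $\Sigma=\mathrm EXX^T$, and set $\lambda_{d'+1}=0$. Let $\Pi_i$ project onto the span of the first $i$ eigenvectors, and put $A_i=Q/\lambda_i$, with $A_{d'+1}=\infty$. Note that $A_i\ge Q\ge16R/\epsilon$.

If $f(x)\le R$, then $\mathrm EX=0$ and Jensen's inequality give
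$$\|\Sigma x\|\le\mathrm E|\langle X,x\rangle|=2\,\mathrm E\langle X,x\rangle_+\le2\,\mathrm E\log(1+e^{\langle X,x\rangle})\le2\log(1+e^R)\le4R.$$
Consequently
$$\|\Pi_ix_k\|\le4R/\lambda_i=\kappa\epsilon A_i/2. \tag{14}$$
Also $\nabla f(x)=e^{-f(x)}\mathrm E[Xe^{\langle X,x\rangle}]$, so $|\langle\nabla f(x),v\rangle|\le e^{\|x\|}(v^T\Sigma v)^{1/2}$ for every $v$. Thus
$$\|(I-\Pi_i)\nabla f(x)\|\le e^{\|x\|}\sqrt{\lambda_{i+1}}. \tag{15}$$

*Step 1: if $A_{i+1}\ge\exp(A_i^5)$, then $N\le A_i^3$.* Put $A=A_i$ and $B=A^4$. On the ball $\|x\|\le B$, the right side of (15) is at most
$$\sqrt Q\exp(A^4-A^5/2)\le\epsilon/(2B).$$
Suppose $k<N$ and $\|x_k\|\le B$, and write $G=\nabla f(x_k)$. By (6) and (14),
$$\epsilon<\langle G,x_k\rangle\le\|G\|\kappa\epsilon A/2+\epsilon/2.$$
Hence $\|G\|\ge1/(\kappa A)$, and by (13) the step lowers $f$ by at least $A^{-2}$.

Since $\kappa\le\delta/2$, we also have $\epsilon/(2B)\le\delta\|G\|/2$. Condition (2) gives
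$$\delta\|G\|\le\|G\|\,\|\Pi_ip_k\|+\epsilon/(2B),$$
and so $\|\Pi_ip_k\|\ge\delta/2$. Applying (14) at both ends of the step shows that its length is at most $2\kappa\epsilon A/\delta\le A$.

It follows by induction that $f(x_k)\le R-k/A^2$ and $\|x_k\|\le R+kA$ for $k\le N$. Indeed, the first inequality forces $k\le RA^2$, and then the second gives $\|x_k\|\le B$, so the argument above applies whenever $k<N$. Therefore $N\le RA^2\le A^3$.

*Step 2: if $A_2\ge Q^3e^{6R/\delta}$, then $N\le Q^3$.* Now put $B=3R/\delta$. For $i=1$ and $\|x\|\le B$, the right side of (15) is at most $1/Q\le\epsilon/(2B)$. Let $t(x)$ be the coordinate of $x$ along the first eigenvector. We claim that, for $k<N$,
$$|t(x_k)|\le R,\qquad\|x_k\|+2|t(x_k)|/\delta\le B. \tag{16}$$
This holds for $k=0$. If it holds for some $k<N$, then with $G=\nabla f(x_k)$ we have $\epsilon<t(G)t(x_k)+\epsilon/2$. So $t(G)$ has the sign of $t(x_k)$, and $\|G\|\ge\epsilon/(2R)$. By (2),
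$$-t(G)t(p_k)\ge\delta\|G\|-\delta\epsilon/(6R)\ge\delta\|G\|/2.$$
The step therefore moves $t$ toward zero at speed at least $\delta/2$. Neither left side in (16) increases before $t$ reaches zero. If the step does reach a point $x$ with $t(x)=0$, then
$$f(x_{k+1})\le f(x)\le\langle\nabla f(x),x\rangle\le\epsilon/2,$$
and $k+1=N$. This proves (16). Now (13) gives $N\le4R^3/(\kappa\epsilon^2)\le Q^3$.

*Step 3.* If Step 2 applies, we are done. Otherwise $d'\ge2$ and $A_2<Q^3e^{6R/\delta}$. Let $i\ge2$ be the least index with $A_{i+1}\ge\exp(A_i^5)$; the index $d'$ qualifies. For $2\le j<i$ we have $A_{j+1}^6\le\exp(6A_j^5)\le\exp(A_j^6)$. By Step 1,
$$N\le A_i^6\le\exp_{i-2}(A_2^6)\le\exp_{d-1}(36R/\delta+18\log Q).\qquad\square$$

**Proof of Theorem 3.3.** We use (9). The derivative
$$\phi_\tau'(z)=\tau-\frac{\tau e^{-z}}{1-\tau+\tau e^{-z}}$$
is strictly increasing, vanishes at zero, and tends to $\tau$. For $\tau\le1/4$ we have $\phi_\tau(z)\ge\tau z-1$ everywhere and $\phi_\tau'(z)\ge3\tau/4$ for $z\ge2$. Any direction within angle $\arctan\sigma$ of $-\nabla f$ satisfies the angle condition.

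Write $\phi_i=\phi_{\tau_i}$. Set $\tau_1=\sigma/4$ and $L_1=R/\sqrt d$, and start at $(L_1,0,\dots,0)$. Below, $R$ is sufficiently large in terms of $d$ and $\sigma$. We show inductively that the run reaches the point whose only nonzero coordinate is $z_i=L_i$, where
$$\tau_i\le\sigma/4,\qquad L_i\ge L_1,\qquad\tau_iL_i\ge4^{d-i+2}. \tag{17}$$
Coordinates equal to zero contribute nothing to $f$ or its gradient, so the $\tau_i$ may be chosen one at a time.

Given (17) for some $i<d$, put $T=L_i/4$. Choose $\tau_{i+1}\in(0,e^{-\sigma T})$ so that
$$\phi_i'(3T)+\sigma\phi_{i+1}'(-\sigma T)=0. \tag{18}$$
This is possible by continuity. The left side is positive as $\tau_{i+1}\to0$. At $\tau_{i+1}=e^{-\sigma T}$ it is negative, because there $\phi_{i+1}'(-\sigma T)\le-1/4$ while $\phi_i'(3T)<\sigma/4$. We have
$$\tau_{i+1}\le e^{-\sigma L_i/4}\le\sigma/(4L_i)\le\sigma\tau_i/4.$$
Next define $L=L_{i+1}>0$ by
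$$(L+\sigma T)\,\phi_{i+1}'(L)=2T\phi_i'(T). \tag{19}$$
The left side increases from zero to infinity, so there is a solution.

Equations (18), (19) and $\phi_i'(0)=0$ say that the three steps in (10) are exact line searches. Put $\rho=\phi_{i+1}'(L)/\phi_i'(T)\in(0,\sigma)$. Up to positive factors, the negative gradients at their starting points and the steps themselves are as follows.

| Step | Negative gradient | Direction |
|---|---|---|
| 1 | $(-1,0)$ | $(-1,-\sigma)$ |
| 2 | $(-\sigma,1)$ | $(-\rho,1)$ |
| 3 | $(-1,-\rho)$ | $(-1,0)$ |

Each angle is at most $\arctan\sigma$. By (19),
$$\tau_{i+1}L_{i+1}\ge\tfrac32\tau_iT-\sigma\tau_{i+1}T\ge\tau_iL_i/4.$$
In particular $L_{i+1}\ge1/\tau_{i+1}\ge e^{\sigma L_i/4}$, and (17) holds for $i+1$. Moreover $\sigma L_{i+1}/8\ge\exp(\sigma L_i/8)$, so
$$L_d/8\ge\exp_{d-1}(\sigma L_1/8).$$

It remains to spend this distance slowly. Suppose the only nonzero coordinate is $z_d\ge L_d/2$. In coordinates $(1,d)$, search exactly along $(-\sigma,-1)$. For large $R$ we have $\tau_d\le e^{-\sigma L_1/4}<\sigma|\phi_1'(-\sigma)|$, so the search stops before $z_d$ has fallen by one. The negative gradient is then a positive multiple of $(1,-\sigma)$, and an exact search along $(1,0)$ returns $z_1$ to zero. Both steps obey the angle condition.

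We can repeat this pair of steps $\lfloor L_d/2\rfloor$ times while keeping $z_d\ge L_d/2$. At the end $f\ge\tau_dL_d/2-1\ge7$, and earlier values are larger. Apply Lemma 2.1 with $\Lambda=\sqrt d$. □

**Proof of Proposition 4.1.** Write $f_k=f(x_k)$. Under (8), convexity and (2) give
$$f_k-f_{k+1}\ge c_0\delta\|\nabla f(x_k)\|\,\|x_{k+1}-x_k\|. \tag{20}$$
By (6), $\|\nabla f(x_k)\|\ge f_k/\|x_k\|$. Hence, if $f_{k+1}>0$,
$$\frac{\|x_{k+1}\|}{\|x_k\|}\le1+\frac{1-f_{k+1}/f_k}{c_0\delta}\le\Big(\frac{f_k}{f_{k+1}}\Big)^{1/(c_0\delta)}.$$
While $f_k>\epsilon$, this gives $\|x_k\|\le R(R/\epsilon)^{1/(c_0\delta)}$ and so $\|\nabla f(x_k)\|\ge(\epsilon/R)^{1+1/(c_0\delta)}$. Summing (13) proves the bound.

Under (4), the first inequality gives (20) with $c_0=c_1$. The second, with (6), gives $\|x_{k+1}-x_k\|\ge(1-c_2)\delta\|\nabla f(x_k)\|$. Together these give (13) with the stated constant. □

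**Proof of Lemma 5.1.** Let $F(h)=h/2+\sqrt h$. For $h\ge16$ we have $h/2\le F(h)\le3h/4$ and $1/2\le F'(h)\le5/8$. Put $h_0=0$ and $h_1=16$. For $j\ge1$, choose $h_{j+1}\in[5h_j/3,\,3h_j]$ with
$$h_{j+1}-h_j=F'(h_j)\big(F(h_j)+F(h_{j+1})\big).$$
A solution exists because the left side is at most the right at the lower endpoint and exceeds it at the upper endpoint.

Set $w_j=((-1)^jF(h_j),\,h_j)$. Then $h_j\le\|w_j\|\le5h_j/4$ and $\langle w_j,w_l\rangle\ge7h_jh_l/16$. These give (a) and (b).

The step $w_{j+1}-w_j$ is a positive multiple of the vector $((-1)^{j+1},F'(h_j))$, whose norm is at most $6/5$. For $l\ne j$, the inner product of this vector with $w_l-w_j$ is at least
$$F(h_j)+F'(h_j)(h_l-h_j)-F(h_l)=\frac{(\sqrt{h_l}-\sqrt{h_j})^2}{2\sqrt{h_j}}\ge2\big(1-\sqrt{3/5}\big)^2>\frac1{10}.$$
This gives (c). □

**Proof of Lemma 5.2.** Write $n=n_i$ and $r=r_i$. Let $u_k=u(i,j)$ and $D=u_{k+1}-u_k$. We first show that
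$$\langle D,u_l-u_k\rangle\ge n^5\|D\|\qquad(0\le l\le K,\ l\ne k). \tag{21}$$
Every $u_l$ has $0\le z_q\le3r_q$ for all $q$. Its $v_i$ coordinate is either $rw_{j'}$, with $j'\ge1$ only when $u_l=u(i,j')$, or $r_{i+1}\omega_i$. By (11), the latter lies on the segment from $0$ to $rw_n/4$. We bound the inner product in (21) by adding the contributions of the separate coordinates.

*Case $j=0$.* The components of $D$ are $-n^6$ in $z_i$, $rw_1$ in $v_i$, and, if $i\ge2$, $r\omega_{i-1}$ in $v_{i-1}$. So $\|D\|\le22r$. By Lemma 5.1(b), the $v$ components contribute nonnegatively.

If $u_l$ has $z_i=0$, then $z_i$ contributes at least $2n^6r$. Otherwise $u_l$ is $u(i,j')$ with $j'\ge1$, or $u(i-1,n_{i-1})$. In the first case $v_i$ contributes at least $r^2$ by Lemma 5.1(b), and in the second $v_{i-1}$ does so by (11). The contribution of $z_i$ is at least $-3n^6r$. The total is thus always at least $2n^6r$, which proves (21).

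*Case $1\le j<n$.* Put $\Delta=\|w_{j+1}-w_j\|\ge1$. By Lemma 5.1(c), $v_i$ contributes at least $r^2\Delta/12$. For the value $r_{i+1}\omega_i$, this follows by taking a convex combination of the inequalities for $w_0$ and $w_n$.

The $v_{i-1}$ component of $D$ is zero. Its $z_{i+1}$ component is zero unless $j=n-1$, in which case it lies in $[0,3r_{i+1}]$ and $\Delta\ge\|w_n\|/4\ge r_{i+1}$. It contributes nonnegatively, since $u_k$ has $z_{i+1}=0$.

The $z_i$ component has absolute value $n^6$ if $j<n-1$, and at most $3r$ if $j=n-1$. Either way it is at most $r\Delta/72$, so it contributes at least $-r^2\Delta/24$. The total is at least $r^2\Delta/24$, while $\|D\|\le2r\Delta$. This proves (21).

*Case $j=n$.* The $v_i$ component of $D$ is $-rw_n$, and every other point has $\|v_i\|\le\frac34r\|w_n\|$. So $v_i$ contributes at least $r^2\|w_n\|^2/4$.

The remaining components of $D$ lie in $v_{i-1}$, $z_i$ and $z_{i+1}$. In each of these, any two points of the path differ by at most $3r_{i+1}\le\|w_n\|$, by (11). The total is at least $(r^2/4-3)\|w_n\|^2$, while $\|D\|\le2r\|w_n\|$. This completes the proof of (21).

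Now let $s\in\{2k,2k+1\}$. The half of $x_s$ that moves next is $u_k$. If the same half of $x_t$ is $u_l$ with $l\ne k$, then (21), (12) and the fact that $0\le\Psi_s\le6$ on the path give
$$\langle a_s,x_t-x_s\rangle\le-n^5+6n^4\le-n^2/2.$$

The only other possibility is $t=s-1$. Then $x_t-x_s$ is orthogonal to $p_s$. Since $M_s\le2\mu_i$, it suffices to show
$$\Psi_s(x_{s-1})-\Psi_s(x_s)\ge\theta_i.$$
If $s-1$ has level $i$, then $S_{s-1}\subset S_s$, and the difference is the fall in height of the copy that just moved, which is at least $\theta_i$. If $s-1$ has level $i-1$, then $S_s=\{i\}$ and the difference is $\theta_{i-1}\ge\theta_i$. □

**Proof of Lemma 5.3.** Split $\mathbb R^{6m}$ into orthogonal subspaces $V_1,\dots,V_m$. The space $V_j$ consists of the coordinates $v_j$ and, if $j<m$, $z_{j+1}$, in both copies. The two $z_1$ coordinates are also put in $V_1$. Let $\pi_j$ project onto $V_j$, and set $V_0=\{0\}$ and $n_0=n_1$. By construction and (11),
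$$x_s,a_s\in V_{i-1}\oplus V_i\ \text{ if }s\text{ has level }i,\qquad\|\pi_jx_t\|\le e^{2n_j}\ \text{ for all }j,t. \tag{22}$$

*Step 1: the equations.* Put $\gamma_j=e^{-n_j^2/12}$. Let $\mathcal C$ be the compact convex set of arrays $(\beta_s,\xi_s)_{s<2K}$, with $\beta_s\in\mathbb R$ and $\xi_s\in\mathbb R^{6m}$, such that for $s$ of level $i$
$$|\beta_s|\le\gamma_{i-1},\qquad\|\xi_s\|\le\gamma_{i-1},\qquad\|\pi_j\xi_s\|\le\gamma_j^2\quad(j\ge i). \tag{23}$$
Given such an array, put $b_s=(a_s+\xi_s)/(1+\beta_s)$, so that $\|b_s\|\le3/2$. Define
$$W_s(x)=M_s(1+\beta_s)e^{\langle b_s,x-x_s\rangle},\qquad U_q(x)=\mu_qe^{-\psi_q(x)/\mu_q},\qquad\Phi=\sum_{q=1}^mU_q+\sum_{s<2K}W_s.$$
We seek an array for which
$$\Phi(x_s)=\Phi(0),\qquad\nabla\Phi(x_s)-\nabla\Phi(0)=-M_sp_s\qquad(s<2K). \tag{24}$$

Let $\Delta_{st}=W_t(x_s)-W_t(0)$ for $t\ne s$, and let $\Delta_{ss}=-W_s(0)$. Set
$$\rho_s=\sum_{q\in S_s}U_q(x_s)+\sum_t\Delta_{st},\qquad\zeta_s=-\sum_{q\in S_s}U_q(x_s)\frac{\nabla\psi_q}{\mu_q}+\sum_t\Delta_{st}b_t.$$
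For $q\notin S_s$, the function $U_q$ has the same value and gradient at $x_s$ as at $0$. Using $M_sa_s=-M_sp_s-\nabla\Psi_s$, we find
$$\Phi(x_s)-\Phi(0)=M_s\beta_s+\rho_s,\qquad\nabla\Phi(x_s)-\nabla\Phi(0)=-M_sp_s+M_s\xi_s+\zeta_s.$$
Thus (24) holds at any fixed point of the continuous map
$$(\beta_s,\xi_s)_s\mapsto(-\rho_s/M_s,\,-\zeta_s/M_s)_s.$$
By Brouwer's theorem, it is enough to show that this map takes $\mathcal C$ into itself.

*Step 2: the size of each error.* By (23), $\|\pi_j\xi_t\|\le\gamma_j$ for every $j$ and $t$. Hence, for all $l$,
$$|\langle\xi_t,x_l\rangle|\le\sum_j\gamma_je^{2n_j}\le1/2. \tag{25}$$
If $t$ has level $q$ and $l\ne t$, then Lemma 5.2 and (25) give $\langle b_t,x_l-x_t\rangle\le-n_q^2/3$. Therefore
$$W_t(x_l)\le\gamma_q^4. \tag{26}$$
This includes the point $x_{2K}=0$, so $|\Delta_{st}|\le\gamma_q^4$. By (12), also $U_q(x_s)\le e^{-n_q^2}\le\gamma_q^4$ for $q\in S_s$.

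Fix $s$ of level $i$. Assign level $q$ to the summand $U_q(x_s)$ of $\rho_s$, and assign the level of $t$ to $\Delta_{st}$. There are at most $2n_q+3$ summands of level $q$. So for every $j$,
$$\text{the summands of level at least }j\text{ have total absolute value at most }\gamma_j^3. \tag{27}$$
The summands of $\zeta_s$ are the same numbers multiplied by vectors of norm at most $2$.

For $t$ of level $q\le i-2$ we need a better bound. By (22), $\langle a_t,x_s\rangle=0$. By (22) and (23),
$$|\langle b_t,x_s\rangle|\le2\big(\gamma_{i-1}^2e^{2n_{i-1}}+\gamma_i^2e^{2n_i}\big)\le\gamma_{i-1}^{3/2}.$$
It follows that
$$|\Delta_{st}|=W_t(0)\,\big|e^{\langle b_t,x_s\rangle}-1\big|\le2\gamma_q^4\gamma_{i-1}^{3/2}.$$
Let $E_s$ be the sum of the absolute values of all summands of $\rho_s$. The last bound and (27) give
$$E_s\le2\gamma_1^3\gamma_{i-1}^{3/2}+\gamma_{i-1}^3\le\gamma_{i-1}^{3/2}.$$
Since $1/M_s\le n_i^4\le e^{n_{i-1}}$, we conclude that
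$$E_s/M_s\le\gamma_{i-1}/4. \tag{28}$$

*Step 3: invariance of $\mathcal C$.* The first two requirements of (23) for the image follow from (28), because $|\rho_s|\le E_s$ and $\|\zeta_s\|\le2E_s$.

For the third, let $j\ge i$. If $t$ has level $q<j$, then $\pi_ja_t=0$, so $\|\pi_jb_t\|\le2\gamma_j^2$. Also $\pi_j\nabla\psi_q=0$ for $q<j$. Use (28) for the summands of level below $j$ and (27) for the others. This gives
$$\frac{\|\pi_j\zeta_s\|}{M_s}\le2\gamma_j^2\cdot\frac{\gamma_{i-1}}4+2\gamma_j^3n_j^4\le\gamma_j^2.$$
So the map has a fixed point in $\mathcal C$, and we use it from now on.

*Step 4: the distribution.* Put $Z=1+\Phi(0)$. Since $U_q(0)=\mu_q$, (26) gives $1\le Z\le1.05$. Let $\bar b=\nabla\Phi(0)/Z$, so that $\|\bar b\|\le0.1$, and define
$$f(x)=\log\frac{1+\Phi(x)}Z-\langle\bar b,x\rangle.$$
The function $e^f$ is a finite positive combination of exponentials, with $f(0)=0$ and $\nabla f(0)=0$. It is therefore the moment generating function of a finitely supported vector $X$ with mean zero. The values of $X$ are $-\bar b$, $b_t-\bar b$ and $-\nabla\psi_q/\mu_q-\bar b$, all of norm at most $2$.

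By (24), $\nabla f(x_s)=-M_sp_s/Z$ and
$$Zf(x_s)=-\langle\nabla\Phi(0),x_s\rangle=\sum_q\psi_q(x_s)-\sum_tW_t(0)\langle b_t,x_s\rangle.$$
The first sum is at least $2$. For $t$ of level $q$, (22) and (25) give $|\langle b_t,x_s\rangle|\le6e^{2n_q}$. By (26), the second sum has absolute value at most
$$\sum_q6(2n_q+2)\gamma_q^4e^{2n_q}\le0.1.$$
Hence $f(x_s)\ge1.9/1.05>1.8$. □

**Proof of Theorem 3.1.** Take $m=\lfloor d/6\rfloor$ and $n_1=\lfloor(R/9)^{1/8}\rfloor$. Choose $R_0$ so that $n_1$ is as large as Section 5.2 requires and $n_1\ge R^{1/8}/2$. Let $f$ be given by Lemma 5.3.

Each step $x_{s+1}-x_s$ is a positive multiple of $-\nabla f(x_s)$. It is orthogonal to $\nabla f(x_{s+1})$, because consecutive $p_s$ are orthogonal and $\nabla f(x_{2K})=0$. Also $1.8>1+\log2$. Lemma 2.1 therefore applies with $\delta=1$, $\Lambda=2$ and $N=2K$. By strict concavity, the resulting run is the unique steepest ascent run with exact line search from its starting point.

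The initial distance is at most $2\cdot3\sqrt2\,n_1^8\le R$. Since $n_{i+1}/40\ge\exp(n_i/40)$,
$$N(1)\ge2K\ge n_m\ge\exp_{m-1}(n_1/40)\ge\exp_{m-1}(R^{1/8}/80).$$
Finally, at the iterates of level $m$ the gradient has norm at most $2\mu_m\le1/n_m$. □
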